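# The Narrowest Performance Funnel for Higher Relative Degree Systems with Delays and Uncertain Input Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately any causal controller can track a reference when the plant has relative degree $n$, known constant measurement and input delays with sum $\tau$, an unknown matched drift of size at most $D$, and a time-varying input gain with relative error at most $\theta<1$. For $\theta=0$ the best guaranteed steady-state error is $D\tau^n/n!$. We prove that for $\theta>0$ it lies between $D(\tau_\theta/200)^n/n!$ and $4D\tau_\theta^n/n!$, where $\tau_\theta=\tau(1+n/\operatorname{arcosh}(1/\theta))^2$. Thus any fixed gain uncertainty turns the factor $1/n!$ into $n!$, up to an exponential factor. We determine the exact base of this exponential in the worst case over the number of outputs, with Euclidean norms. A linear controller achieves the upper bound. For small delays it also handles nonlinear systems with linearly growing matched drift.

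## I. Introduction

Funnel control [2] and prescribed performance control [3] confine the tracking error of an uncertain system to an envelope chosen by the user. Without delays, this envelope may be arbitrarily narrow. Designs that tolerate measurement and input delays were developed in [4], [5].

Berger, Bikas, Hachmeister and Rovithakis [1] treat arbitrary relative degree by shifting the envelope with a correction term. For constant delays, they bound this term by a multiple of the delay times the peak input. They need a relative gain error below $1/2$ and name the relaxation of this requirement as future work. This raises the question of how much of the correction is unavoidable, and how it depends on the gain error and the relative degree.

The dependence on the delay alone is understood. Homogeneous sliding mode controllers reach the optimal order $\tau^n$, with constants depending on the order and the uncertainty [6]. For known linear plants, peak-optimal delay compensation is studied in [7]. Recent lower bounds for all causal sampled-data controllers of a double integrator with known gain compare two indistinguishable disturbances [8]. In our setting, such a comparison gives $D\tau^n/n!$. Limitations of nonlinear controllers are also known for dynamic uncertainty [9] and for random gains [10]. These results do not give the joint dependence on the relative degree and a bounded memoryless gain error.

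We determine this dependence for matched uncertainty and known constant delays. Up to an absolute constant, a gain error $\theta$ multiplies the delay by $(1+n/\operatorname{arcosh}(1/\theta))^2$. The lower bound holds for all causal controllers, already for scalar plants. In the worst case over the number of outputs we also find the exact rate as $n\to\infty$.

The lower bounds and the exact rate are the main contributions. They rest on random multipliers that no delayed controller can predict well enough, an instance of martingale duality [11]. Our controllers combine known ingredients: prediction [12], extrapolation of the past disturbance [13], [14], and $H^\infty$ interpolation for delay systems [15], [16]. The extrapolation filter is a continuous-time analogue of the filters of Güntürk [17] and of Deift, Güntürk and Krahmer [18] for Sigma-Delta quantization. Chebyshev polynomials and the function $\operatorname{arcosh}$ already appear in [18].

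*Notation:* $\|\cdot\|$ denotes the Euclidean norm or an induced norm, and $\|\cdot\|_p$ the norm of $\mathcal L^p(0,\infty)$. We write $*$ for causal convolution and $\hat R$ for the Laplace transform of $R$. The space $H^\infty$ consists of the bounded analytic functions on the right half-plane, with the supremum norm.

## II. Problem statement

*a) System class:* We consider systems with $m$ inputs and $m$ outputs,

$$y^{(n)}(t)=f(t,x(t),\eta(t))+G(t,x(t),\eta(t))\,u(t-\tau_u),\qquad \dot\eta(t)=g(t,x(t),\eta(t)),\tag{1}$$

where $x=(y,\dot y,\dots,y^{(n-1)})$. The functions $f,G,g$ are piecewise continuous in $t$ and locally Lipschitz in $(x,\eta)$. The controller receives $x(t-\tau_s)$. Both delays are known constants, and $\tau:=\tau_s+\tau_u>0$.

For a known reference $y_d\in\mathcal W^{n,\infty}$, set

$$e=y-y_d,\qquad \bar e=(e,\dots,e^{(n-1)}),\qquad v(t)=u(t-\tau_u),\qquad d(t)=f(t,x(t),\eta(t))-y_d^{(n)}(t).$$

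**Assumption 1.** There are $D>0$ and $L\ge0$ such that $\|d(t)\|\le D+L\sup_{s\in[0,t]}\|\bar e(s)\|$ along every solution with the given initial data. Moreover, $\eta$ is bounded whenever $x$ is.

**Assumption 2.** There are a known invertible matrix $S$ and a known $\theta\in[0,1)$ with $\|GS^{-1}-I\|\le\theta$ everywhere. After a linear change of the input, $S=I$.

*Remark 1.* System (1) is the class of [1] with constant delays and no unmatched terms. For our references, Assumption 1 of [1] implies our Assumption 1. Assumption 3 of [1] implies our Assumption 2 with $\theta<1/2$.

Unmatched terms must be excluded to obtain accuracy of order $\tau^n$. If $\dot x_1=x_2+d(t)$, the choices $d=\pm D$ separate the outputs by $2D\tau$ before any controller can react.

*b) Control objective:* The aim is to achieve $\|e(t)\|<\psi(t)$ for a performance function $\psi$ with the smallest possible limit. We measure what is achievable on the subclass

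$$e^{(n)}(t)=d(t)+G(t)v(t),\qquad \|d(t)\|\le D,\quad\|G(t)-I\|\le\theta,\tag{2}$$

with unknown piecewise continuous $d$ and $G$.

A *causal controller* is any deterministic rule producing a locally integrable $v$ such that $v|_{[0,t]}$ depends only on the initial history and on $\bar e$ up to time $t-\tau$. It may be nonlinear, time-varying and of unlimited memory, and it may know $D,\theta,\tau$. The *narrowest funnel radius* is

$$\psi^*_{n,m}:=\inf_{\text{controllers}}\ \sup_{d,\,G,\,\text{initial history}}\ \limsup_{t\to\infty}\|e(t)\|.$$

No performance function with limit below $\psi^*_{n,m}$ can be enforced on a class containing (2).

## III. Controller design

Choose a nominal gain $\mu>0$, a Hurwitz polynomial $p(s)=s^n+p_1s^{n-1}+\dots+p_n$, and a compactly supported, piecewise $\mathcal C^1$ kernel $R$ with

$$R(t)=\sum_{j=1}^np_j\frac{t^{j-1}}{(j-1)!}\qquad\text{for }0\le t<\tau.\tag{3}$$

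Let $w:=e^{(n)}-\mu v$. Set $v=0$ on $[0,\tau)$ and, for $t\ge\tau$,

$$\begin{aligned}\mu v(t)&=-\sum_{j=1}^np_j\tilde e_j(t)+\int_\tau^tR(s)w(t-s)\,ds,\\
\tilde e_j(t)&=\sum_{i=0}^{j-1}\frac{\tau^i}{i!}e^{(n-j+i)}(t-\tau)+\mu\int_0^\tau\frac{s^{j-1}}{(j-1)!}v(t-s)\,ds.\end{aligned}\tag{4}$$

This controller is causal. One integration by parts removes the unmeasured derivative $e^{(n)}$ from (4).

By Taylor's formula, $e^{(n-j)}(t)=\tilde e_j(t)+\int_0^\tau\frac{s^{j-1}}{(j-1)!}w(t-s)\,ds$ for $t\ge\tau$. Expanding at $0$ for $t<\tau$, we obtain the closed-loop identity

$$p(\tfrac{d}{dt})e=w+R*w+r_0.\tag{5}$$

Here $r_0$ vanishes for $t\ge\tau$. On $[0,\tau)$ it is a polynomial depending linearly on $\bar e(0)$.

The *extrapolation design* uses $\mu=1$, any Hurwitz $p$, nodes $\tau\le t_1<\dots<t_n$ and $\varepsilon>0$. Put

$$l_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad Q=\sum_{j=1}^n\frac{l_j}{\varepsilon t_j}\mathbf 1_{[t_j,(1+\varepsilon)t_j]}.$$

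Define $K$ by $K(t)=t^{n-1}/(n-1)!$ on $[0,\tau]$ and $K^{(n)}=-Q$ on $(0,\infty)$. The Appendix shows that $K$ has compact support. Finally, take $R=\sum_{j=1}^np_jK^{(n-j)}-Q$, which satisfies (3).

*Remark 2.* By (5), the corrected error $e_0=e-K*w$ solves $p(\frac d{dt})e_0=r_0$ and decays exponentially. Thus $-K*w$ plays the role of the correction term in [1]. Unlike that design, (4) uses derivatives of the reference and distributed delays.

## IV. Main results

Define

$$A:=\operatorname{arcosh}(1/\theta),\qquad \tau_\theta:=\tau\Big(1+\frac nA\Big)^2,$$

with $A=\infty$ and $\tau_\theta=\tau$ if $\theta=0$.

**Theorem 1.** *For all $n,m\ge1$, $\theta\in[0,1)$ and $\tau,D>0$,*

$$D\,\frac{(\tau_\theta/200)^n}{n!}\ \le\ \psi^*_{n,m}\ \le\ 4D\,\frac{\tau_\theta^n}{n!}.$$

*Moreover, $\psi^*_{n,m}\ge D\tau^n/n!$, with equality for $\theta=0$. The lower bounds hold for each fixed initial history, with piecewise constant $d$ and $G$.*

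To state the exact rate, let $(Jr)(t)=\int_0^tr(s)\,ds$ be the integration operator on $\mathcal L^2(0,1)$. The function $c\mapsto\|\exp(cJ)\|$ increases continuously and strictly from $1$ to $\infty$ on $[0,\infty)$. For $\theta\in(0,1)$ we may therefore define $c_\theta>0$ by

$$\|\exp(c_\theta J)\|=1/\theta.$$

**Theorem 2.** *Let $\theta\in(0,1)$ and $\kappa_{n,m}:=(\psi^*_{n,m}/D)^{1/n}/(n\tau)$.*

*(i) In the worst case over the number of outputs,*

$$\lim_{n\to\infty}\ \sup_m\kappa_{n,m}=\frac{2}{\pi c_\theta}.$$

*(ii) For every $\delta>0$ there is $\theta_0>0$ such that, for $\theta<\theta_0$,*

$$\frac{8(1-\delta)}{\pi\ln^2\theta}\le\liminf_{n\to\infty}\ \inf_m\kappa_{n,m}\le\frac2{\pi c_\theta}\le\frac{8}{\pi\ln^2\theta}.$$

Part (ii) identifies the rate to leading order as $\theta\to0$ for every $m$, including scalar plants. The last result concerns the nonlinear class.

**Theorem 3.** *Let (1) satisfy Assumptions 1 and 2. Apply (4) with the extrapolation design, and suppose that*

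$$\Delta:=1-\theta\|Q\|_1-L\sum_{j=0}^{n-1}\|K^{(j)}\|_1>0.$$

*Then:*

*(i) the solution is global, and $x,\eta,u$ are bounded;*

*(ii) there are $C,\lambda>0$, depending only on the controller and $\theta$, such that for all $t\ge0$*

$$\|e(t)\|\le\frac{\|K\|_1}{\Delta}\big(D+CL\|\bar e(0)\|\big)+C\|\bar e(0)\|\,\mathrm e^{-\lambda t}.$$

*Furthermore, for every $\theta\in[0,1)$ one can choose $\varepsilon$ and the ratios $t_j/\tau$, depending only on $n$ and $\theta$, so that*

$$\theta\|Q\|_1<1,\qquad\frac{\|K\|_1}{1-\theta\|Q\|_1}\le\frac{4\tau_\theta^n}{n!}.\tag{6}$$

*With this choice, $\Delta>0$ for every $L$ once $\tau$ is sufficiently small.*

The proofs are given in the Appendix.

*Remark 3.* Fix $D$ and a desired radius, and consider the supremum of the delays for which this radius is attainable on (2) for all $m$. As $n\to\infty$, it is asymptotic to $n/\mathrm e$ if $\theta=0$ and to $\pi c_\theta/(2n)$ if $\theta>0$. For fixed $n$ and $\theta\to1$, Theorem 1 shows that $\psi^*_{n,m}$ has order $D\tau^n/(1-\theta)^n$.

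*Remark 4.* For $y_d=0$, $\theta<1/2$ and small delays, the plants (2) satisfy Assumptions 1–3 of [1]. The lower bounds therefore limit that design and every causal refinement of it.

## V. Example

Let $n=2$ and $\theta=1/2$, a gain error which [1] does not admit. The nodes $t_1=\tau$, $t_2=5\tau$ give $l_1=5/4$ and $l_2=-1/4$. As $\varepsilon\to0$,

$$\|Q\|_1\to\tfrac32,\qquad\|K\|_1\to\tfrac52\tau^2,\qquad\|\dot K\|_1\to2\tau.$$

Hence Theorem 3 applies with small $\varepsilon$ whenever $L(8\tau+10\tau^2)<1$, and $\psi^*_{2,m}\le10D\tau^2$.

For high relative degree the gain error dominates. Let $n=20$. With exact gain, $\psi^*_{20,m}<5\cdot10^{-19}D\tau^{20}$. With $\theta=0.9$, the explicit bound (12) below gives $\psi^*_{20,m}>3\cdot10^5D\tau^{20}$.

## VI. Conclusion

For bounded matched drift and known constant delays, a time-varying gain error acts like a longer delay. For each fixed $\theta>0$ the factor grows quadratically in the relative degree, and no causal controller avoids this loss. The constant $200$ has not been optimized. The lower bound in Theorem 2(i) lets $m$ depend on $n$, and we leave open whether the same limit holds for fixed $m$ and $\theta$.

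## Appendix – Proofs of Theorems 1–3

There are six phases. Phase 1 proves Theorem 3 and the upper bounds in Theorem 1. Phases 2 and 3 give criteria for lower bounds, which Phases 4 and 5 apply to Theorems 1 and 2. Phase 6 proves the upper bound in Theorem 2.

### Phase 1: The extrapolation design

The $l_j$ are the Lagrange weights for extrapolation to $0$ from the nodes $\varrho t_j$, for any $\varrho>0$. The function $K$ is the average over $\varrho\in[1,1+\varepsilon]$ of

$$K_\varrho(t)=\frac{t^{n-1}-\sum_jl_j(t-\varrho t_j)_+^{n-1}}{(n-1)!}.$$

Extrapolation is exact for polynomials of degree below $n$, so $K_\varrho(t)=0$ for $t>\varrho t_n$. For $F\in\mathcal C^n$, integration by parts and the interpolation remainder formula give

$$\int_0^\infty K_\varrho F^{(n)}=(-1)^n\Big(F(0)-\sum_jl_jF(\varrho t_j)\Big)=\frac{\varrho^nt_1\cdots t_n}{n!}F^{(n)}(s)$$

for some $s$. Hence $K_\varrho\ge0$, and

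$$\|K\|_1\le(1+\varepsilon)^n\frac{t_1\cdots t_n}{n!},\qquad\|Q\|_1\le\sum_j|l_j|.\tag{7}$$

*Step 1: Closed-loop estimates.* On each successive interval of length $\tau$, (4) is a linear Volterra equation for $v$ with known forcing. Then (1) is an ordinary differential equation, so a maximal solution exists. With $e_0$ from Remark 2,

$$e=e_0+K*w,\qquad v=e_0^{(n)}-Q*w,\qquad w=d+(G-I)v.\tag{8}$$

Choose $\lambda>0$ so small that $\theta\int|Q(s)|\mathrm e^{\lambda s}ds<1$ and $\|e_0^{(j)}(t)\|\le C\|\bar e(0)\|\mathrm e^{-\lambda t}$ for $j\le n$. The constant $C$ may increase below.

On a compact interval $[0,T]$ of existence, let $W=\sup_{[0,T]}\|d\|/(1-\theta\|Q\|_1)$ and $z=(\|w\|-W)_+$. By (8), $z\le\theta\|e_0^{(n)}\|+\theta|Q|*z$. Multiplying by $\mathrm e^{\lambda t}$ and taking suprema yields

$$\|w(t)\|\le W+C\|\bar e(0)\|\mathrm e^{-\lambda t}.$$

Thus $\|\bar e(t)\|\le W\sum_{j<n}\|K^{(j)}\|_1+C\|\bar e(0)\|$. Assumption 1 now gives $\Delta W\le D+CL\|\bar e(0)\|$, independently of $T$. Together with (8), this proves (i) and (ii).

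*Step 2: Choice of nodes.* Let $\theta>0$ and $\alpha=A/n$. For $n\ge2$ take

$$t_j=\tau\,\frac{\cosh\alpha-\cos\frac{(j-1)\pi}{n-1}}{\cosh\alpha-1}.$$

An affine map sends $0$ to $\cosh\alpha$ and the nodes to the extremal points of the Chebyshev polynomial $T_{n-1}$. These points are the zeros of the monic polynomial $2^{2-n}(z^2-1)U_{n-2}(z)$. Since $l_j$ has sign $(-1)^{j-1}$,

$$\sum_j|l_j|=\cosh((n-1)\alpha),\qquad t_1\cdots t_n=\frac{4\tau^n\sinh\alpha\,\sinh((n-1)\alpha)}{(2\cosh\alpha-2)^n}.$$

From $1=\theta\cosh(n\alpha)$ and the addition formula, $1-\theta\sum_j|l_j|\ge\theta\sinh\alpha\sinh((n-1)\alpha)>0$. Therefore

$$\frac{t_1\cdots t_n}{1-\theta\sum_j|l_j|}\le\frac{4\tau^n\cosh A}{(2\cosh\alpha-2)^n}\le\frac{4\tau^n}{(1-\mathrm e^{-\alpha})^{2n}}<4\tau_\theta^n.$$

The same chain holds for $n=1$ with $t_1=\tau$. By (7), we obtain (6) for small $\varepsilon$. For $\theta=0$, nodes close to $\tau$ and small $\varepsilon$ bring the bound on $\|K\|_1$ in (7) arbitrarily close to $\tau^n/n!$.

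For fixed $\varepsilon$ and $t_j/\tau$, the norm $\|Q\|_1$ is independent of $\tau$, and $\|K^{(j)}\|_1$ is proportional to $\tau^{n-j}$. This completes the proof of Theorem 3. Taking $L=0$ gives the upper bounds in Theorem 1.

### Phase 2: A criterion for lower bounds

From now on $\tau=D=1$, which is achieved by replacing $e(t)$ with $e(\tau t)/(D\tau^n)$. A *test function* is a real $\phi\in\mathcal C^n([0,\infty))$ such that $\phi,\dots,\phi^{(n)}$ decay exponentially.

Let $h=1/N$ with $N\in\mathbb N$, and let $\mathcal I_k=[kh,(k+1)h)$. Let $\xi_0,\xi_1,\dots$ be independent random variables, each with finitely many values. Write $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, which is trivial for $k<0$. Let $\zeta_k\in\mathbb R^m$ be $\mathcal F_k$-measurable, with $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0$ and $\sup_k\mathbb E\|\zeta_k\|<\infty$.

For a test function $\phi$, a constant $\Phi_0\in\mathbb R^m$ and $t\in\mathcal I_k$, define

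$$\Phi(t)=\Phi_0+\sum_{j=0}^k\zeta_j\phi(t-jh),\qquad\Phi_-(t)=\Phi_0+\sum_{j=0}^{k-N}\zeta_j\phi(t-jh).$$

Then $\Phi_-(t)=\mathbb E[\Phi(t)\mid\mathcal F_{k-N}]$ is the part of $\Phi$ that can be predicted across the delay. Derivatives of $\Phi$ and $\Phi_-$ are taken inside the intervals $\mathcal I_k$.

**Lemma 1.** *Let $q_0,q_n>0$. Suppose that for all sufficiently large $k$,*

$$\|\Phi_-(t)\|\le\theta\,\mathbb E\big[\|\Phi(t)\|\,\big|\,\mathcal F_{k-N}\big]\quad\text{for }t\in\mathcal I_k,\tag{9}$$

$$\int_{\mathcal I_k}\mathbb E\|\Phi\|\ge hq_0,\qquad\int_{\mathcal I_k}\mathbb E\|\Phi^{(n)}\|\le hq_n.$$

*Then $\psi^*_{n,m}\ge q_0/q_n$.*

*Proof.* Fix a controller, an initial history and $0<b<q_0/q_n$. Let the hypotheses hold for $k\ge k_0\ge1$. Take a smooth cutoff $0\le\chi\le1$ that rises inside $\mathcal I_{k_0}$, equals one on the next $M$ intervals, and falls to zero inside the following one. The shapes of the two ramps are independent of $M$. Put $T=(k_0+M+2)h$.

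We choose $d$ and $G$ successively on each $\mathcal I_k$, in an $\mathcal F_k$-measurable way. By causality, $v|_{\mathcal I_k}$ is then $\mathcal F_{k-N}$-measurable, and $\bar e(kh)$ is $\mathcal F_{k-1}$-measurable. Under the constraints in (2), the pointwise maximum of $\langle\Phi,d+Gv\rangle$ is

$$\|\Phi\|+\langle\Phi,v\rangle+\theta\|\Phi\|\|v\|.$$

Averaging the maximizers over a fine partition gives admissible step functions $d,G$ that attain the integral of this maximum over $\mathcal I_k$ up to $2^{-k}$.

Conditioning on $\mathcal F_{k-N}$ and using (9), we see that the sum of the last two terms has nonnegative expectation. Hence

$$\mathbb E\int_0^T\langle\chi\Phi,e^{(n)}\rangle\ge Mhq_0-2.$$

Integrate by parts $n$ times on each interval. At time $kh$, the jumps of $\chi\Phi$ and its derivatives are deterministic multiples of $\zeta_k$. They are paired with components of $\bar e(kh)$, so all boundary contributions have mean zero. If $\|e\|\le b$ on $[0,T]$ for every outcome, it follows that

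$$Mhq_0-2\le b\int_0^T\mathbb E\|(\chi\Phi)^{(n)}\|\le b(Mhq_n+C).$$

The ramp contribution $C$ is independent of $M$, because

$$\int_{\mathcal I_k}\mathbb E\|\Phi^{(i)}\|\le h\|\Phi_0\|+\|\phi^{(i)}\|_1\sup_j\mathbb E\|\zeta_j\|.$$

For large $M$ we have a contradiction. So some outcome gives deterministic $d,G$ with $\max_{[0,T]}\|e\|>b$.

The horizon $T$ depends neither on the controller nor on the past. Fix that outcome and repeat the construction on $[T,2T]$, $[2T,3T]$, and so on. This gives $\limsup_{t\to\infty}\|e(t)\|\ge b$. ∎

### Phase 3: Two choices of the multiplier

Let $\theta\in(0,1)$. The first construction uses a single channel and adapts each new random term to the size of the predictable part.

**Lemma 2.** *Let $\phi$ be a test function, $a,\Gamma>0$, $h=1/N$ and $X=ah$. Suppose that $\phi\ge\Gamma$ on $[0,h]$ and*

$$\int_1^\infty\phi^2\le\frac1a,\qquad\int_1^\infty\dot\phi^2\le a,\qquad X\Gamma^2\ge(4+6X)\sinh^2A.\tag{10}$$

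*Then $\psi^*_{n,m}\ge1/(\sqrt a\,\|\phi^{(n)}\|_2)$ for every $m$.*

*Proof.* All vectors are multiples of the first unit vector, so we treat them as scalars. Let $\xi_k=0$ with probability $\theta$, and $\xi_k=\pm(1+1/\theta)/\Gamma$ with probability $(1-\theta)/2$ each. Then

$$\mathbb E\max\{1,\Gamma|\xi_k|\}=\frac1\theta,\qquad\mathbb E\xi_k^2=\frac{(1+\theta)\sinh^2A}{\Gamma^2}.$$

Set $\Phi_0=1$ and, recursively, $\zeta_k=s_k\xi_k$ with $s_k=\sup_{\mathcal I_k}|\Phi_-|$. Note that $s_k$ is $\mathcal F_{k-N}$-measurable.

Let $t\in\mathcal I_k$. Jensen's inequality removes the terms with $k-N<j<k$. Symmetry of $\xi_k$ then gives

$$\mathbb E\big[|\Phi(t)|\,\big|\,\mathcal F_{k-N}\big]\ge\mathbb E\big[\max\{|\Phi_-(t)|,\ s_k|\xi_k|\phi(t-kh)\}\,\big|\,\mathcal F_{k-N}\big]\ge\frac{|\Phi_-(t)|}\theta.$$

This is (9).

We show by induction that $\mathbb E\zeta_k^2\le X$. If this holds for all smaller indices, orthogonality of the $\zeta_j$ gives

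$$\int_{\mathcal I_k}\mathbb E\Phi_-^2\le h+\frac Xa=2h,\qquad\int_{\mathcal I_k}\mathbb E\dot\Phi_-^2\le Xa.$$

Since $s_k^2\le h^{-1}\int_{\mathcal I_k}\Phi_-^2+2\int_{\mathcal I_k}|\Phi_-\dot\Phi_-|$, the Cauchy–Schwarz inequality yields $\mathbb Es_k^2\le2+2\sqrt2X\le2+3X$. By (10), $\mathbb E\zeta_k^2=\mathbb Es_k^2\,\mathbb E\xi_k^2\le X$.

Finally, $\mathbb E|\Phi|\ge\mathbb E\Phi=1$, and orthogonality gives

$$\int_{\mathcal I_k}\mathbb E|\Phi^{(n)}|\le\sqrt{hX}\,\|\phi^{(n)}\|_2=h\sqrt a\,\|\phi^{(n)}\|_2.$$

Lemma 1 applies. ∎

The second construction places the random terms in different channels.

**Lemma 3.** *If a test function satisfies $\int_1^\infty\phi^2<\theta^2\|\phi\|_2^2$, then $\sup_m\psi^*_{n,m}\ge\|\phi\|_2/\|\phi^{(n)}\|_2$.*

*Proof.* A smooth cutoff far from the origin changes the three norms arbitrarily little. So we may assume that $\phi$ is supported in $[0,T_0)$ with $T_0\in\mathbb N$.

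Take $m=NT_0$, $\Phi_0=0$, fair signs $\xi_k$, and $\zeta_k=\sqrt h\,\xi_k\mathbf e_{k\bmod m}$, where $\mathbf e_0,\dots,\mathbf e_{m-1}$ are the unit vectors. At each time, the nonzero terms of $\Phi$ lie in distinct coordinates. For $t\ge T_0$, the quantities $\|\Phi(t)\|^2$, $\|\Phi_-(t)\|^2$ and $\|\Phi^{(n)}(t)\|^2$ are therefore deterministic Riemann sums.

As $N\to\infty$, they converge uniformly in $t$ to $\|\phi\|_2^2$, $\int_1^\infty\phi^2$ and $\|\phi^{(n)}\|_2^2$. Thus (9) holds for large $N$, and Lemma 1 gives the claim. ∎

### Phase 4: The lower bounds in Theorem 1

Take $G=I$ and $d=\pm\mathbf e_0$ on $[k,k+1)$. Both signs produce the same input on this interval, and the resulting values of $e(k+1)$ are $2/n!$ apart. Choosing the worse sign for every $k$ gives $\psi^*_{n,m}\ge1/n!$. This suffices if $A>n/12$, since then $\tau_\theta<169$.

Now let $\theta>0$. Put

$$\Psi(X)=\sum_{j\ge0}\frac{X^j}{j!\,(j+1)!},\qquad\Lambda(s)=\frac1n\mathrm e^{-s}L^{(1)}_{n-1}(s),$$

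where $L^{(1)}_{n-1}$ is the generalized Laguerre polynomial. The derivative and summation formulas for Laguerre polynomials [19, Sec. 5.1] and Kummer's transformation give

$$\Lambda^{(j)}(s)=\frac{(-1)^j}{n}\mathrm e^{-s}\sum_{i=0}^{n-1}\binom{i+j}{i}L_{n-1-i}(s),\qquad\Lambda(-s)=\sum_{i\ge0}\binom{n+i}{n}\frac{s^i}{(i+1)!}.$$

The $L_i$ are orthonormal for the weight $\mathrm e^{-s}$. Since $\mathrm e^{-2s}\le\mathrm e^{-s}$ for $s\ge0$, the first identity implies

$$\|\Lambda\|_2^2\le\frac1n,\qquad\|\dot\Lambda\|_2^2\le n,\qquad\|\Lambda^{(n)}\|_2^2\le\frac{16^n}n.$$

The second identity implies, for $s\ge0$,

$$\Lambda(-s)\ge\Psi(ns),\qquad|\Lambda^{(n)}(-s)|=\sum_{i\ge0}\binom{2n+i}{n}\frac{s^i}{(n+i+1)\,i!}\le\frac{4^n\mathrm e^{2s}}{n+1}.$$

We apply Lemma 2 with

$$h=\tfrac12,\quad a=12A^2,\quad X=6A^2,\quad\beta=\frac an,\quad\phi(t)=\Lambda(\beta(t-1)),\quad\Gamma=\Psi(X).$$

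The estimates above give all its hypotheses except the last one in (10). For that we use

$$\Psi(X)\ge\Big(1+\frac X3\Big)\sum_{j\ge0}\frac{X^j}{6^j(2j+1)!}=\Big(1+\frac X3\Big)\frac{\sinh A}A.\tag{11}$$

Indeed, for $j\ge1$ the coefficient of $X^j$ on the right is at most $1/(2\cdot6^{j-1}(2j-1)!)$, and $j!(j+1)!\le2\cdot6^{j-1}(2j-1)!$ by induction. From (11),

$$X\Gamma^2\ge6(1+X/3)^2\sinh^2A\ge(4+6X)\sinh^2A.$$

Moreover, $\|\phi^{(n)}\|_2^2=\beta^{2n-1}\int_{-\beta}^\infty(\Lambda^{(n)})^2\le\beta^{2n-1}16^n\mathrm e^{4\beta}/n$. Lemma 2 yields

$$\psi^*_{n,m}\ge(4\beta)^{-n}\mathrm e^{-2\beta}=\Big(\frac n{48A^2}\Big)^n\mathrm e^{-24A^2/n}.\tag{12}$$

If $A\le n/12$, then (12) and $n!\ge(n/\mathrm e)^n$ give

$$(n!\,\psi^*_{n,m})^{1/n}\ge\frac{n^2}{48\,\mathrm e^{7/6}A^2}\ge\frac{(12/13)^2}{48\,\mathrm e^{7/6}}\Big(1+\frac nA\Big)^2>\frac{\tau_\theta}{200}.$$

This proves Theorem 1.

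### Phase 5: The lower bounds in Theorem 2

Since $J$ preserves nonnegativity, $\|\exp(cJ)\|$ is the supremum of $\langle\exp(cJ)r_1,r_2\rangle$ over nonnegative unit vectors. Each of these is a power series in $c$ with nonnegative coefficients, so the norm is convex for $c\ge0$. Taking $r_1=r_2=1$, and using $\|J^j\|\le1/j!$, we get

$$1+c/2\le\|\exp(cJ)\|\le\sum_j\frac{c^j}{(j!)^2}\le\mathrm e^{2\sqrt c}.$$

Hence the norm is strictly increasing and $c_\theta$ is well defined. Also $c_\theta\ge\frac14\ln^2\theta$, which is the last inequality in (ii).

For $c>0$ put $\omega=\pi c/(2n)$, and let $\rho_j$ be the solutions of $\rho^n=\omega^n$ with positive real part. A Riemann sum shows that $a_n:=2\sum_j\rho_j\to c$, and clearly $\sum_j|\rho_j|^2\to0$. Consequently,

$$b_n(s):=\prod_j\frac{s-\rho_j}{s+\rho_j}\quad\text{satisfies}\quad b_n(1/z)\to\mathrm e^{-cz}\ \text{ locally uniformly in }z\in\mathbb C.\tag{13}$$

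The causal system $\mathcal B_n$ with transfer function $b_n$ is an isometry of real $\mathcal L^2(0,\infty)$. The orthogonal complement of its range is the space $\mathcal K_n$ of real-valued linear combinations of the functions $\mathrm e^{-\rho_jt}$. Every $\phi\in\mathcal K_n$ is a test function with $\phi^{(n)}=(-\omega)^n\phi$.

*Step 1: Part (i).* Let $c>c_\theta$. The compression of $\mathcal B_n$ to $\mathcal L^2(0,1)$ is obtained by substituting $J$ for $1/s$. By (13), it converges in norm to $\exp(-cJ)$, whose inverse has norm greater than $1/\theta$. Also, $\mathcal B_n^*$ leaves $\mathcal L^2(0,1)$ invariant. For large $n$ there is thus a unit vector $r\in\mathcal L^2(0,1)$ with $\|\mathcal B_n^*r\|_2<\theta$.

Its projection $\phi=r-\mathcal B_n\mathcal B_n^*r$ onto $\mathcal K_n$ satisfies $\langle\phi,r\rangle=\|\phi\|_2^2>1-\theta^2$. Therefore

$$\int_0^1\phi^2\ge\langle\phi,r\rangle^2>(1-\theta^2)\|\phi\|_2^2.$$

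Lemma 3 gives $\sup_m\psi^*_{n,m}\ge\omega^{-n}$. Letting $c\downarrow c_\theta$ proves $\liminf_n\sup_m\kappa_{n,m}\ge2/(\pi c_\theta)$.

*Step 2: Part (ii).* Let $\varphi_n\in\mathcal K_n$ have Laplace transform $(1-b_n)/a_n$. Then $\varphi_n(0)=1$. Since $b_n(\rho_j)=0$, we have $\langle\varphi_n,\phi\rangle=\phi(0)/a_n$ for all $\phi\in\mathcal K_n$.

The derivative $\varphi_n^{(j)}(0)$ is the coefficient of $z^{j+1}$ in $(1-b_n(1/z))/a_n$. By (13) and Cauchy's estimates, the entire functions $\varphi_n(t)$ converge locally uniformly to $\Psi(-ct)$. Hence, integrating by parts for the second identity,

$$\|\varphi_n\|_2^2=\frac1{a_n},\qquad\|\dot\varphi_n\|_2^2=-\dot\varphi_n(0)-\frac{\ddot\varphi_n(0)}{a_n}\to\frac c2-\frac c6<c.$$

Fix $h=1/N$ with $N\ge3$, and set $c=A^2/(4(1-2h))$ and $\Gamma=\frac12\Psi(c(1-h))$. Stirling's formula gives $\ln\Psi(X)\sim2\sqrt X$ as $X\to\infty$. Thus $\ln\Gamma\sim A\sqrt{(1-h)/(1-2h)}$ as $A\to\infty$, and for all sufficiently small $\theta$,

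$$ch\,\Gamma^2>(4+6ch)\sinh^2A.$$

Fix such a $\theta$. For large $n$, Lemma 2 applies with $a=a_n$ and $\phi(t)=\varphi_n(t-1)$. Here $\|\phi^{(n)}\|_2=\omega^n\|\phi\|_2$, and $\|\phi\|_2$ is bounded in $n$. Therefore

$$\liminf_n\inf_m\kappa_{n,m}\ge\frac2{\pi c}=\frac{8(1-2h)}{\pi A^2}.$$

Since $h$ can be arbitrarily small and $A\sim\ln(1/\theta)$, the first inequality in (ii) follows. The middle one is a consequence of (i), whose proof we now finish.

### Phase 6: The upper bound in Theorem 2

Fix $0<c<c_\theta$ and $\gamma$ with $\|\exp(cJ)\|<\gamma<1/\theta$. Let

$$R_0(t)=\sum_{j\ge1}\frac{c^jt^{j-1}}{j!\,(j-1)!}\ \text{ on }[0,1),\qquad R_0=0\ \text{ elsewhere}.$$

Then $\exp(cJ)r=r+R_0*r$ on $(0,1)$.

*Step 1: The kernel beyond the delay.* We claim that there is a real $R_1\in\mathcal C_c^\infty(1,\infty)$ with

$$\|1+\hat R_0+\hat R_1\|_{H^\infty}<\gamma.\tag{14}$$

We use Sarason's theorem [15] for the inner function $\mathrm e^{-s}$. It states that, for $F\in H^\infty$, the compression to $\mathcal L^2(0,1)$ of the causal system with transfer function $F$ has norm $\min_{H\in H^\infty}\|F+\mathrm e^{-s}H\|_{H^\infty}$.

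Write $F_H=1+\hat R_0+\mathrm e^{-s}H$. The theorem gives $H$ with $\|F_H\|_{H^\infty}=\|\exp(cJ)\|\ge1$. It remains to regularize $H$.

For $\delta>0$, replacing $H$ by $H_1(s)=\mathrm e^{-\delta}H(s+\delta)$ raises the norm of $F_H$ by at most $\delta\|R_0\|_1$. Next let $Y(s)=(1+s/\nu)^{-\delta}$ with $\nu>0$. Then

$$F_{YH_1}=YF_{H_1}+(1-Y)+(1-Y)\hat R_0,\qquad|Y|\le1,\qquad|1-Y|\le1-|Y|+\frac{\delta\pi}2.$$

Since $\hat R_0$ vanishes at infinity, $(1-Y)\hat R_0\to0$ uniformly as $\nu\to\infty$. Hence $\|F_{YH_1}\|_{H^\infty}<\gamma$ for small $\delta$ and large $\nu$.

The function $YH_1$ is continuous on the closed half-plane and vanishes at infinity. By density of polynomials in the disc algebra, it is a uniform limit of linear combinations of $(s+1)^{-j}$, $j\ge1$. It is therefore a uniform limit of Laplace transforms of functions in $\mathcal C_c^\infty(0,\infty)$. Shift a sufficiently good approximant by one. Taking its real part does not increase the norm in (14), and the claim follows.

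*Step 2: The controller.* Put $\omega=\pi c/(2n)$, $\lambda=n^{-2}$ and $p(s)=B(s+2\lambda)$, where

$$B(s)=\prod_{j=1}^n\big(s+\omega\,\mathrm e^{\mathrm i\pi(2j-n-1)/(2n)}\big)$$

is the Butterworth polynomial. It satisfies $|B(\mathrm i\nu)|^2=\nu^{2n}+\omega^{2n}$ for real $\nu$. By the maximum principle, and because $|s|\le|s+2\lambda|$ for $\operatorname{Re}s\ge-\lambda$, we have $|s^n/p(s)|\le1$ on that half-plane.

The roots of $p$ are $O(1/n)$ and their sum tends to $-c$. As in (13), $1+\sum_jp_jz^j\to\mathrm e^{cz}$ locally uniformly. Hence the kernel (3) tends to $R_0$ uniformly on $[0,1)$. Define $R$ by (3) on $[0,1)$ and by $R=R_1$ elsewhere. Then $\mathrm e^{\lambda t}R\to R_0+R_1$ in $\mathcal L^1$. By (14), for large $n$,

$$|1+\hat R(s)|\le\gamma\quad\text{and}\quad|s^n/p(s)|\le1\qquad\text{for }\operatorname{Re}s\ge-\lambda.\tag{15}$$

Apply (4) to (2) with these data and $\mu=1-\theta^2$.

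*Step 3: The error bound.* We use loop shifting and exponential weighting, as in [20]. The identity

$$\|(G-\mu I)v\|^2-\theta^2\|Gv\|^2=\mu\big(\|(G-I)v\|^2-\theta^2\|v\|^2\big)\le0$$

shows that $\|w-d\|\le\theta\|e^{(n)}-d\|$. In particular, $\|w\|\le\theta\|e^{(n)}\|+2$.

Let $\sigma=w+R*w$, and let $P$ be the impulse response of $1/p$. By (5), $e-P*\sigma$ and its first $n$ derivatives decay exponentially. Define

$$|z|_t^2=2\lambda\int_0^t\mathrm e^{-2\lambda(t-s)}\|z(s)\|^2ds.$$

Plancherel's theorem, causality and (15) give, as $t\to\infty$,

$$|\sigma|_t\le\gamma|w|_t,\qquad|w|_t\le\theta|e^{(n)}|_t+2\le\theta|\sigma|_t+2+o(1).$$

Thus $\limsup_t|\sigma|_t\le2\gamma/(1-\theta\gamma)$. Furthermore,

$$\|\mathrm e^{\lambda t}P\|_2^2\le\|\mathrm e^{2\lambda t}P\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{d\nu}{\nu^{2n}+\omega^{2n}}\le\omega^{1-2n}.$$

The Cauchy–Schwarz inequality now yields, for every $m$,

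$$\psi^*_{n,m}\le\frac{2\gamma}{1-\theta\gamma}\sqrt{\frac\omega{2\lambda}}\ \omega^{-n}=O(\sqrt n)\Big(\frac{2n}{\pi c}\Big)^n.$$

Letting $n\to\infty$ and then $c\uparrow c_\theta$ completes the proof of Theorem 2. ∎
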